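\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vop}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\D}{\mathcal{D}}
\newcommand{\xmat}{\mathbf}
\newcommand{\xvec}{\boldsymbol}

\begin{document}

\title{\LARGE\bf Aggregated Shares Identify Gaussian Spatiotemporal Autoregressions for Areal Compositional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Log-ratio autoregressions for regional compositions are specified at one resolution, whereas shares are usually published for unions of regions and of parts. This paper shows that, in the Gaussian case, such aggregation preserves identification. Consider finitely many compositions whose log-ratios are jointly Gaussian with non-singular covariance. Average them with deterministic positive weights, and merge their parts into categories, one of which is a single part. The distribution of the resulting shares determines the numbers of regions and parts, the weights, and the joint distribution of all the compositions, up to relabelling. No parameter values are excluded. We apply this to the spatiotemporal model of Eckardt and Otto with Gaussian innovations, a row-standardised spatial weight matrix, spatial coefficients in the usual range and an invertible first-lag matrix. One city-wide series of compositions identifies the spatial and temporal coefficient matrices and, if spatial dependence is present, the spatial weight matrix itself. For a stationary system of fixed size with a common intercept, a minimum distance estimator is $\sqrt T$-consistent and asymptotically normal. This holds when the geography is known, and also when it is unknown, provided that the regions have distinct weights and spatial dependence is present.
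\end{abstract}

{\it Keywords: Spatiotemporal compositional data, modifiable areal unit problem, amalgamation, identification, spatial econometrics}

\section{Introduction}

Regional shares of industries or property types are recorded for administrative areas and statistical categories, and these need not be the units between which economic interaction takes place. The dependence of conclusions on the chosen areas is the modifiable areal unit problem \citep{Openshaw1984,GotwayYoung2002}. Compositional data raise a second problem of the same kind, since parts are routinely amalgamated \citep{Aitchison1986}. Both operations are linear in the shares, while compositional models are linear in log-ratios. \cite{EckardtOtto2025} recently proposed a spatiotemporal autoregression for the log-ratios of areal compositions, with the aim of measuring persistence and spillovers between regions. We ask whether these quantities can be learned when the model holds at a finer resolution than the one at which the data are published.

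Estimation theory for spatial dynamic panels assumes that the interacting units are observed \citep{Yu2008,YangLee2021,EckardtOtto2025}. So does the work of \cite{dePaula2025} on identifying an unknown weight matrix. For aggregated data, \cite{Granger1980} and \cite{Lewbel1994} relate the dynamics of a linear aggregate to the distribution of individual autoregressive coefficients, and \cite{Huang2026} derives identification intervals for a fine-scale covariance. Latent Gaussian models with non-linear aggregation are fitted in practice, for instance the logit-normal model for ecological tables of \cite{Imai2008} and the log-Gaussian block model of \cite{Villejo2026}. That non-linearity can help to identify interactions is familiar from \cite{BrockDurlauf2007}. Mathematically, the closest question we know is whether Gaussian parameters are determined by the distribution of a maximum or minimum \citep{AndersonGhurye1977,Mukherjea2010}. We are not aware of an earlier theorem that recovers a general Gaussian vector from an average of its logistic transforms or from the sum of its exponentials.

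This paper proves such a theorem. Suppose that the fine-scale log-ratios have a non-singular Gaussian distribution, that the aggregation weights are deterministic, and that one published category is a single part. Then the distribution of the published shares determines the whole fine-scale distribution up to relabelling (Theorem~\ref{th:main}). The number of regions and their weights need not be known. The statement holds at every parameter value, which matters because equal weights and regular lattices are the cases that a genericity argument could leave out. Under conditions on the coefficients, it yields identification of the Gaussian autoregression from one city-wide series (Theorem~\ref{th:structural}). An infinitesimal version yields estimation at the parametric rate for stationary systems of fixed size (Theorem~\ref{th:estimation}).

The proof starts from the quadratic programme that governs the left tail of a lognormal sum, due to \cite{GulisashviliTankov2016}. It also uses the dominance of the largest variance in the right tail \citep{Asmussen2008}, and the classical treatment of mixtures by dominant terms and linear independence \citep{Teicher1963,YakowitzSpragins1968}. The leading tail behaviour reveals only a few functions of the parameters. The new steps are to recover all exponentially small corrections exactly, and then to split the aggregate into its terms one at a time while retaining all ties.

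Section~\ref{sec:motivation} describes the problem in two case studies and a simple example. Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the Appendix.

\section{Aggregation in Regional Economic Case Studies}\label{sec:motivation}

Both data sets of \cite{EckardtOtto2025} are aggregates. Their Berlin property transactions refer to 24 three-digit postcode areas, each a union of smaller postcodes. Their Spanish business data merge several activities into services and several into industry, and list construction on its own. Estimated spatial dependence is weak in Berlin and insignificant in Spain. One would like to know whether such data can say anything about interaction below the published level.

A linear analysis suggests that they may not. Take two regions of equal weight and two parts, with logits that follow the stationary model
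\begin{equation}\label{eq:toy}
Y_{1t}=\beta+\psi Y_{2t}+\phi Y_{1,t-1}+\varepsilon_{1t},\qquad
Y_{2t}=\beta+\psi Y_{1t}+\phi Y_{2,t-1}+\varepsilon_{2t},
\end{equation}
where the innovations are independent $N(0,\sigma^2)$. The half-sum $A_t$ and the half-difference $B_t$ of the logits are independent autoregressions, with coefficients $\phi/(1-\psi)$ and $\phi/(1+\psi)$. The law of $(A_t)$ depends only on $(\beta,\phi,\sigma)/(1-\psi)$. The average logit therefore cannot separate spillover from persistence, a form of the reflection problem of \cite{Manski1993}. The same happens for any number of regions whenever the aggregation weights form a left eigenvector of the spatial weight matrix.

A statistical office, however, publishes the average share $R_t$, and
\[
2R_t-1=\frac{\sinh A_t}{\cosh A_t+\cosh B_t}.
\]
When the two regions diverge, the published share is pulled towards one half. The size and persistence of this pull carry information about $B_t$, and hence about $\psi$. The next section shows that such information suffices for any finite number of regions and parts.

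\section{Modelling Framework for Aggregated Compositional Data}\label{sec:theory}

We first treat general arrays of compositions, with no dynamic structure. We then turn to the autoregressive model, its estimation and its interpretation.

\subsection{Aggregated compositions in space-time}

Fix a finite set of \emph{reporting units} $u$, such as district--period pairs, and categories $\kappa=0,\ldots,K$, where $K\ge1$. An \emph{array} assigns to each unit a finite non-empty set of \emph{cells} $c$, such as region--period pairs. Each cell has a weight $\omega_c>0$, and the weights sum to one within each unit. Each cell also has a random composition $(Z_{cl})_l$ with finitely many positive parts, which are divided into the $K+1$ non-empty categories. The published shares are
\begin{equation}\label{eq:agg}
R_{u\kappa}=\sum_{c\in u}\omega_c\sum_{l\in\kappa}Z_{cl},\qquad \xvec R=(R_{u\kappa})_{u,\kappa}.
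\end{equation}
This covers spatial aggregation, temporal aggregation and amalgamation, in any combination.

\begin{assumption}\label{ass:design}
The weights are deterministic, and category $0$ consists of a single part in every cell.
\end{assumption}

The second condition holds automatically when no parts are amalgamated. In the Spanish example it amounts to treating construction as one part.

\begin{assumption}\label{ass:gauss}
The log-ratio coordinates of all cells are jointly Gaussian with non-singular covariance matrix.
\end{assumption}

This is the logistic-normal model of \cite{AitchisonShen1980}, imposed jointly on the cells. It does not depend on whether additive or isometric log-ratios are used.

The order of summation in \eqref{eq:agg} is clearly unobservable. A \emph{relabelling} from one array to another is a bijection between their cells, together with bijections between the parts of matched cells, that preserves units, weights and categories. Two arrays are \emph{equivalent} if some relabelling carries the joint law of the compositions of one to that of the other. The main result says that this is the only ambiguity.

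\begin{theorem}\label{th:main}
For any finite family of pairwise inequivalent arrays satisfying Assumptions~\ref{ass:design} and~\ref{ass:gauss}, the laws of $\xvec R$ are linearly independent. In particular, two such arrays give the same law of $\xvec R$ if and only if they are equivalent.
\end{theorem}

Thus the law of $\xvec R$ determines how many cells and parts there are, the weights, and all means and covariances of the log-ratios. Linear independence has two further consequences.

\begin{corollary}\label{cor:mix}
Let Assumption~\ref{ass:design} hold, and let the joint law of the log-ratios be a finite mixture of non-singular Gaussian laws.
\begin{enumerate}
\item[(i)] The law of $\xvec R$ determines the equivalence classes of the mixture components and the total probability of each class.
\item[(ii)] If some unit has more than one cell, or some category has more than one part, then the joint law of the log-ratios of $\xvec R$ is neither Gaussian nor a finite Gaussian mixture.
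\end{enumerate}
\end{corollary}

Part (i) covers, for example, autoregressions with contaminated Gaussian innovations or regime switching, started from fixed values and followed over a finite horizon. Part (ii) shows that a Gaussian log-ratio model cannot hold exactly both before and after a non-trivial aggregation of this kind.

When totals are published and the underlying amounts are lognormal, a shorter argument applies. It allows regions of random size and needs no single-part category.

\begin{proposition}\label{prop:totals}
Let $(\log V_1,\ldots,\log V_N)$ be Gaussian with non-singular covariance, and partition the indices into labelled non-empty blocks. The joint law of the block sums of the $V_i$ determines the block sizes and the law of $(V_1,\ldots,V_N)$, up to permutations within blocks.
\end{proposition}

\subsection{Dynamic spatiotemporal autoregression under aggregation}

Let $\xmat Y_t$ be the $n\times(D-1)$ matrix of isometric log-ratios of $D$-part compositions in $n\ge2$ regions. The model of \cite{EckardtOtto2025} is
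\begin{equation}\label{eq:model}
\xmat Y_t=\xmat C_t+\xmat W\xmat Y_t\xmat\Psi+\sum_{\ell=1}^{L}\xmat Y_{t-\ell}\xmat\Pi_\ell+\xmat E_t .
\end{equation}
We take the regression term $\xmat C_t$ to be deterministic and $L$ to be a known bound on the lag order. Matrices $\xmat\Pi_\ell$ with $\ell\ge2$ may vanish, which accommodates seasonal lag sets.

The regions are divided into one or more districts. In each period, only the weighted average composition of each district is published, with all $D$ parts. The aggregation weights $\xvec\omega_t$ are deterministic and positive.

\begin{assumption}\label{ass:innov}
The entries of the $\xmat E_t$ are independent $N(0,\sigma^2)$ variables with $\sigma^2>0$. The initial values $\xmat Y_{1-L},\ldots,\xmat Y_0$ are jointly Gaussian, possibly constant, and independent of $(\xmat E_t)_{t\ge1}$.
\end{assumption}

\begin{assumption}\label{ass:coef}
The matrix $\xmat W$ has zero diagonal and unit row sums. The matrices $\xmat S=\xmat I-\xmat W\otimes\xmat\Psi^\top$ and $\xmat\Pi_1$ are invertible, and the spectral radius of $\xmat\Psi$ satisfies $\rho(\xmat\Psi)\max_{i,j}|W_{ij}|<1$.
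\end{assumption}

For a non-negative row-standardised $\xmat W$, both conditions on $\xmat\Psi$ follow from the usual requirement $\rho(\xmat\Psi)<1$. The estimate of $\xmat\Pi_1$ is invertible in both case studies of \cite{EckardtOtto2025}.

\begin{theorem}\label{th:structural}
Among models satisfying Assumptions~\ref{ass:innov} and~\ref{ass:coef}, the law of the district compositions in periods $1,\ldots,2L$ determines the number of regions in each district and the parameters $\xmat\Psi,\xmat\Pi_1,\ldots,\xmat\Pi_L,\sigma^2$. Up to one common permutation of the regions within districts, it also determines $\xvec\omega_t$ and $\xmat C_t$ for $L<t\le2L$ and, if $\xmat\Psi\ne\xmat 0$, the matrix $\xmat W$.
\end{theorem}

Theorem~\ref{th:main} permits a different relabelling in each period, and Assumption~\ref{ass:coef} is used to exclude this. The bound on $\rho(\xmat\Psi)$ cannot simply be dropped. In example \eqref{eq:toy}, replacing $(\beta,\psi,\phi,\sigma)$ by $(-\beta/\psi,1/\psi,-\phi/\psi,\sigma/|\psi|)$ has the same effect as exchanging the two regions in every second period.

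\subsection{Estimation and effects on the simplex}

The proof of Theorem~\ref{th:main} uses shares close to zero, so one might expect estimation to be slower than usual. The next theorem shows that the parametric rate is attained.

\begin{assumption}\label{ass:est}
The process \eqref{eq:model} is stable and stationary, $\xmat C_t=\xvec 1_n\xvec\beta^\top$, and $\xvec\omega_t=\xvec\omega$. One of the following holds.
\begin{enumerate}
\item[(a)] The regions, $\xmat W$ and $\xvec\omega$ are known, and $\vartheta=(\xvec\beta,\xmat\Psi,\xmat\Pi_1,\ldots,\xmat\Pi_L,\sigma^2)$.
\item[(b)] The numbers of regions in the districts are unknown but bounded, and $\vartheta$ also contains the free entries of $\xmat W$ and $\xvec\omega$. Regions are listed by district and then by non-decreasing weight. At the true value, $\xmat\Psi\ne\xmat 0$ and the weights within each district are distinct.
\end{enumerate}
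The parameter space $\Theta$ is a compact set of stable models satisfying Assumptions~\ref{ass:innov} and~\ref{ass:coef}. In case (b) it is a finite disjoint union of such sets, one for each choice of the numbers of regions. The true value $\vartheta_0$ is an interior point.
\end{assumption}

Let $\xvec r_t$ collect the published shares of periods $t,\ldots,t+2L-1$. Define $\varphi(\xvec r)=(\xvec r^\gamma/\sqrt{\gamma!})_\gamma\in\ell^2$, where $\gamma$ runs over all multi-indices. Put $m(\vartheta)=\E_\vartheta\varphi(\xvec r_1)$, let $\hat m_T$ be the average of the $\varphi(\xvec r_t)$ available from $T$ periods, and choose
\[
\hat\vartheta_T\in\arg\min_{\vartheta\in\Theta}\|\hat m_T-m(\vartheta)\|.
\]
This is a minimum distance estimator of the type studied by \cite{Briol2019}, with kernel $\exp(\xvec r^\top\xvec r')$. Write $\dot m$ for the derivative of $m$ at $\vartheta_0$ and $\dot m^*$ for its adjoint.

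\begin{theorem}\label{th:estimation}
Under Assumption~\ref{ass:est}, the matrix $\mathcal J=\dot m^*\dot m$ is positive definite. As $T\to\infty$ with the model fixed, the numbers of regions are estimated correctly with probability tending to one, and
\[
\sqrt T(\hat\vartheta_T-\vartheta_0)\xrightarrow{d}N(\xvec 0,\mathcal J^{-1}\mathcal I\mathcal J^{-1}),\qquad
\mathcal I=\sum_{h=-\infty}^{\infty}\Cov\big(\dot m^*\varphi(\xvec r_0),\dot m^*\varphi(\xvec r_h)\big).
\]
\end{theorem}

The substance of this theorem is the non-singularity of $\mathcal J$, a property that is usually assumed. Case (a) includes equal weights, regular lattices and $\xmat\Psi=\xmat 0$. For fixed $n$, the rate is the same as if every region were observed.

\cite{EckardtOtto2025} interpret their model through direct and indirect effects and impulse responses on the simplex. At a given reference composition, these are smooth functions of $\vartheta$. Under Assumption~\ref{ass:est}, the delta method therefore gives $\sqrt T$-consistent estimates of spillovers between regions, even if none of the regions is ever observed separately.

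\section{Conclusion}\label{sec:conclusion}

For non-singular Gaussian log-ratio models with deterministic weights and a single-part category, the law of the aggregated shares determines the fine-scale law up to labels. Under our conditions on the coefficients, one city-wide series of compositions determines the spatiotemporal autoregression behind it. The mismatch between linear aggregation and log-ratio geometry, which prevents the model from being closed under aggregation, also supplies this information.

The results have limits. They concern exactly recorded shares and a fixed number of regions. We do not bound the asymptotic variance, and we expect it to be large when there are many hidden regions, or when fluctuations are so small that aggregation is nearly linear. Finite-sample performance has not been studied here.

The distributional assumption is also substantive. Theorem~\ref{th:main} needs some restriction on the law, since any array can be replaced by its own aggregate. Whether the dynamics in \eqref{eq:model} can take the place of Gaussianity remains open. So does identification from shares alone when every published category is an amalgamation.

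\newpage
\appendix
\section{Appendix: Proofs of the theorems}

Throughout, $\N=\{0,1,\ldots\}$ and $(k)_l=k(k-1)\cdots(k-l+1)$. The letters $c$ and $C$, when used for constants, are positive and may change from line to line.

\subsection*{Reduction to a single share}

Let $i=1,\ldots,N$ enumerate the parts outside category $0$ in all cells of an array, and write $i\sim i'$ if $i$ and $i'$ belong to the same cell. Let $V_i=e^{Y_i}$ be the ratio of part $i$ to the category-$0$ part of its cell. Then $Y\sim N(\mu,\Sigma)$ with $\Sigma$ positive definite.

Given finitely many arrays, choose $t_{u\kappa}>0$ for $\kappa\ge1$ such that $t_{u\kappa}\omega\ne t_{u'\kappa'}\omega'$ whenever $(u,\kappa)\ne(u',\kappa')$ and $\omega,\omega'$ are weights occurring in the arrays. For a part $i$ in unit $u$, cell $c$ and category $\kappa$, put $w_i=t_{u\kappa}\omega_c$. A relabelling is then the same as a bijection of indices that preserves $\sim$ and $w$. We work with the bounded variable
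\begin{align}
X=\sum_{u}\sum_{\kappa\ge1}t_{u\kappa}R_{u\kappa}
&=\sum_i\frac{w_iV_i}{1+\sum_{i'\sim i}V_{i'}}\notag\\
&=\sum_iw_iV_i-\sum_iw_iV_i^2-\sum_{i<i',\,i\sim i'}(w_i+w_{i'})V_iV_{i'}+\cdots,\label{eq:X}
\end{align}
where the second line is the Taylor series at $V=0$.

Call a function $F(V)$ \emph{regular} if it is continuous and bounded on $(0,\infty)^N$ and equals a convergent power series $\sum_\alpha F_\alpha V^\alpha$ near the origin. The non-zero summands of a power series are its \emph{terms}. The following proposition yields both global and infinitesimal identification.

\begin{proposition}\label{prop:key}
Consider a finite non-empty family of arrays $j$ satisfying Assumptions~\ref{ass:design} and~\ref{ass:gauss}. Let $B_{j0},B_{j1},B_{j2}$ be regular, and put $\D_jq=\sum_{l=0}^2B_{jl}\,q^{(l)}(X_j)$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_j\E_j[\D_jq]=0\quad\text{for every polynomial }q.
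\end{equation}
Then some array $j$ has the following property. For every polynomial $q$ and every $\gamma\in\N^{N_j}$, there is a finite list of pairs $(j',\gamma')$, with repetitions allowed and containing $(j,\gamma)$, such that
\begin{equation}\label{eq:concl}
\sum_{(j',\gamma')}(\D_{j'}q)_{\gamma'}\,\E_{j'}V^{\gamma'}=0 .
\end{equation}
For each pair in the list, some relabelling from $j$ to $j'$ carries $\Sigma_j$ to $\Sigma_{j'}$ and $\mu_j+\Sigma_j\gamma$ to $\mu_{j'}+\Sigma_{j'}\gamma'$.
\end{proposition}

We need two elementary facts about exponential sums.

\begin{lemma}\label{lem:exp}
\begin{enumerate}
\item[(i)] Let $P_\lambda$ be polynomials indexed by finitely many distinct non-zero reals. If $\sum_\lambda P_\lambda(k)\lambda^k=O(\epsilon^k)$ along the positive integers, then $P_\lambda=0$ whenever $|\lambda|>\epsilon$.
\item[(ii)] The functions $u\mapsto\exp(u^\top\Gamma u/2)\prod_i\lambda_i^{u_i}$ on $\N^h$ are linearly independent for distinct pairs $(\Gamma,\lambda)$ with $\Gamma$ symmetric and $\lambda\in(\R\setminus\{0\})^h$.
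\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the generating function is rational, has a pole at $1/\lambda$ if $P_\lambda\ne0$, and converges in the open disc of radius $1/\epsilon$.

For (ii), write a vanishing combination as $\sum_\Gamma\exp(u^\top\Gamma u/2)f_\Gamma(u)$. Choose $z\in\N^h$ such that the numbers $z^\top\Gamma z$ are distinct, and let $\Gamma$ give the largest. For any $u_0$, the sequence $f_\Gamma(u_0+kz)$ is $O(\epsilon^k)$ for every $\epsilon>0$. By (i), $f_\Gamma(u_0)=0$. Distinct characters of $\N^h$ are linearly independent, so all coefficients of $f_\Gamma$ vanish. Repeat with the remaining matrices.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Steps 1--3 turn \eqref{eq:hyp} into an identity between formal series. Steps 4 and 5 use that identity to separate the terms of $X$.

\medskip
\noindent\textbf{Step 1: Separating a scale variable.}
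Fix an array and drop the index $j$. As in \cite{GulisashviliTankov2016}, let $a$ minimise $a^\top\Sigma a$ subject to $a_i\ge0$ and $\sum_ia_i=1$. Put
\[
\tau^2=a^\top\Sigma a>0,\qquad d=\Sigma a/\tau^2,\qquad I=\{i:d_i=1\},\qquad I_+=\{i:a_i>0\}.
\]
The first-order conditions give $d_i\ge1$ for all $i$, and $I_+\subset I$. Define
\[
s=\prod_{i\in I_+}(w_iV_i/a_i)^{a_i},\qquad Y'=Y-d\log s,\qquad H=\sum_{i\in I}w_ie^{Y_i'}.
\]
Then $V_i=s^{d_i}e^{Y_i'}$, and $\log s\sim N(b\tau^2,\tau^2)$ for some $b\in\R$. Hence
\begin{equation}\label{eq:smom}
\E s^z=g\exp\{\tau^2(z+b)^2/2\},\qquad g=\exp(-\tau^2b^2/2).
\end{equation}
Since $\Cov(Y,\log s)=\tau^2d$, the vector $Y'$ is independent of $s$. It has a Gaussian density on the hyperplane $\sum_{i\in I_+}a_i\{y_i+\log(w_i/a_i)\}=0$. The inequality between arithmetic and geometric means gives $H\ge1$, and therefore
\begin{equation}\label{eq:lower}
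X\ge c\min\Big(1,\sum_iw_iV_i\Big)\ge c\min(1,s).
\end{equation}
In particular, all negative moments of $X$ are finite.

Call $\alpha^\top d$ the \emph{order} of $V^\alpha$, and put $\|\alpha\|^2=\Var(\alpha^\top Y')=\alpha^\top\Sigma\alpha-\tau^2(\alpha^\top d)^2$. Two properties will be used in Step 4:
\begin{enumerate}
\item[(P1)] a power series has only finitely many terms below any given order;
\item[(P2)] distinct exponents $\alpha,\alpha'$ of the same order satisfy $\|\alpha-\alpha'\|>0$.
\end{enumerate}
For a formal power series $F$ in $V$, define a formal series in real powers of $s$ by
\[
\langle F\rangle=g\sum_\alpha F_\alpha\,\E[e^{\alpha^\top Y'}]\,s^{b+\alpha^\top d}.
\]
Its convergence is never needed.

\medskip
\noindent\textbf{Step 2: Expansion of negative moments.}
Put $\tilde V_i=V_i/(sH)=s^{d_i-1}e^{Y_i'}/H$. Then
\[
X=sH(1+U),\qquad U=\sum_{i\notin I}w_i\tilde V_i+\sum_i\tilde V_if_i(V),
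\]
where the $f_i$ are analytic at the origin and vanish there. As a formal series in $s$, $U$ has all exponents at least $\delta=\min(\{1\}\cup\{d_i-1:i\notin I\})>0$. For regular $F$, formal expansion therefore gives
\[
(1+U)^{-k}F=\sum_{\theta\ge0}s^\theta Q_\theta(k).
\]
Here $\theta$ runs over a locally finite set, and $Q_\theta(k)$ is a polynomial in $k$, $1/H$ and the $e^{Y_i'}$. We claim that for every $\Lambda>0$ and all sufficiently large $\bar\theta$,
\begin{equation}\label{eq:expansion}
\E[X^{-k}F]=\sum_{\theta\le\bar\theta}\E[s^{\theta-k}]\,\E[H^{-k}Q_\theta(k)]+O\big(e^{\tau^2k^2/2-\Lambda k}\big),\qquad k\to\infty.
\end{equation}

Let $\mathrm P^{(k)}$ be the probability measure with density $s^{-k}/\E s^{-k}$. It shifts the mean of $\log s$ by $-k\tau^2$ and leaves $Y'$ unchanged and independent of $s$. We have
\[
\E[X^{-k}F]=\E[s^{-k}]\;\E^{(k)}[H^{-k}(1+U)^{-k}F],\qquad \E s^{-k}=e^{\tau^2k^2/2+O(k)}.
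\]
For small fixed $\epsilon>0$, consider the event $\Omega_k=\{|\log s+k\tau^2|\le\epsilon k,\ |Y'|\le\epsilon k\}$. Its complement has $\mathrm P^{(k)}$-probability $O(e^{-ck^2})$. On $\Omega_k$, all $V_i$ and the $\tilde V_i$ with $i\notin I$ are at most $e^{-ck}$. Also $\tilde V_i\le1/w_i$ for $i\in I$. Thus $|U|\le Ce^{-ck}$ on $\Omega_k$.

Truncate the binomial series of $(1+U)^{-k}$, and the Taylor series of $F$ and of the $f_i$, after degree $h$. Since $H^{-k}\le1$, the resulting error on $\Omega_k$ is $O(k^{h+1}e^{-chk})$, with $c$ independent of $h$. Outside $\Omega_k$, the truncated expression contributes $O(e^{-ck^2})$ by the Cauchy--Schwarz inequality. By \eqref{eq:lower}, the exact expression $(s/X)^kF$ contributes there at most
\[
C^k\{\mathrm P^{(k)}(\Omega_k^c)+\E^{(k)}s^k\}=O(e^{-ck^2}),
\]
because $\E^{(k)}s^k=1/\E s^{-k}$.

The truncated expression is a finite sum that agrees with $\sum_\theta s^\theta Q_\theta(k)$ in all exponents up to $\delta h$. After multiplication by $H^{-k}$, any summand with exponent $\theta$ in either sum has $\mathrm P^{(k)}$-expectation $O(k^Ce^{-\tau^2\theta k})$. Taking $h$ large proves \eqref{eq:expansion}.

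\medskip
\noindent\textbf{Step 3: From large $k$ to $k=0$.}
Let $\tau=\max_j\tau_j$ and $J=\{j:\tau_j=\tau\}$. We show that
\begin{equation}\label{eq:formal}
\sum_{j\in J}\langle\D_jq\rangle=0\quad\text{for every polynomial }q.
\end{equation}

By polynomial approximation, \eqref{eq:hyp} holds for all twice continuously differentiable functions on $[0,\infty)$. Apply it to $(x+\epsilon)^{-k}q(x)$ and let $\epsilon\downarrow0$. By dominated convergence it holds for $x^{-k}q(x)$. Leibniz's rule gives
\[
\D_j(x^{-k}q)=\sum_{l=0}^2(-k)_l\,X_j^{-k-l}F_{jl},\qquad F_{j0}=\D_jq,
\]
with regular $F_{jl}$ that do not depend on $k$. Apply \eqref{eq:expansion} to each summand and collect powers of $s$. This gives an expansion of $\E\D_j(x^{-k}q)$ of the same form, with exponents $\theta\ge-2$ and polynomials $Q_{j\theta}(k)$. Since $(-k)_l$ vanishes at $k=0$ for $l\ge1$, the value $Q_{j\theta}(0)$ is the coefficient of $s^\theta$ in $\D_jq$.

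By \eqref{eq:lower}, arrays outside $J$ are absorbed into the error term. Put
\[
G_\eta(k)=\sum_{j\in J}g_j\E\big[H_j^{-k}Q_{j,\eta-b_j}(k)\big].
\]
Using \eqref{eq:smom} and dividing by $e^{\tau^2k^2/2}$, we obtain, for every $\Lambda$ and all large $\bar\eta$,
\[
\sum_{\eta\le\bar\eta}e^{\tau^2\eta^2/2}e^{-\tau^2\eta k}G_\eta(k)=O(e^{-\Lambda k}).
\]
The indices $\eta$ form a locally finite set bounded below, and each $G_\eta$ grows at most polynomially. Moreover, $G_\eta(0)$ is the coefficient of $s^\eta$ in \eqref{eq:formal}. Suppose that some $G_\eta$ does not vanish identically on $\N$, and take the smallest such $\eta$. Then $G_\eta(k)=O(e^{-\epsilon k})$ for some $\epsilon>0$. We derive a contradiction from analyticity.

First, for every array and every $\alpha$, the function
\begin{equation}\label{eq:cdf}
x\mapsto\E\big[e^{\alpha^\top Y'}1\{H\le1+x\}\big]
\end{equation}
is real analytic on $(0,\infty)$. To see this, consider $H_+(y)=\sum_{i\in I_+}w_ie^{y_i}$ on the affine space of dimension $|I_+|-1$ in which $(Y_i')_{i\in I_+}$ lies. It has a positive definite Hessian, tends to infinity, and attains its minimum $1$ at $y_i^*=\log(a_i/w_i)$. For unit vectors $v$ along this space, write
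\[
H_+(y^*+rv)-1=\varrho^2,\qquad \varrho=r\sqrt{f(r,v)},
\]
where $f$ is analytic and positive for all real $r$. Strict convexity gives $\partial\varrho/\partial r>0$, including at $r=0$. Hence $r$ is an analytic function of $(\varrho,v)$.

Use these polar coordinates in \eqref{eq:cdf}, and substitute $\varrho=x^{1/2}\tilde\varrho$ and $y_i=\tilde y_i+\log x$ for $i\in I\setminus I_+$. The domain of integration becomes
\[
\Big\{\tilde\varrho\ge0,\ \ \tilde\varrho^2+\sum_{i\in I\setminus I_+}w_ie^{\tilde y_i}\le1\Big\},
\]
which does not depend on $x$. The pair $(\tilde\varrho,v)$ ranges over a compact set. The integrand, including the Jacobian, therefore extends holomorphically to $x$ in a fixed complex neighbourhood of any $x_0>0$. There it is dominated by a Gaussian function of the remaining coordinates, since the arguments of the density and of $e^{\alpha^\top y}$ move by a bounded complex vector. This proves analyticity. If $|I_+|=1$, then $H_+=1$, and the same argument applies without $(\varrho,v)$.

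Changing variables to $z=1/H_j$, we can now write
\[
G_\eta(k)=\sum_{r=0}^{r_0}k^r\int_{(0,1]}z^k\,\nu_r(dz),
\]
where the $\nu_r$ are finite signed measures with analytic densities on $(0,1)$. Thus $G_\eta(k)$ is the $k$th moment of the compactly supported distribution $\nu(f)=\sum_r\int(z\partial_z)^rf\,d\nu_r$. Its Cauchy transform $\sum_kG_\eta(k)\zeta^{-k-1}$ extends holomorphically to $|\zeta|>e^{-\epsilon}$. By Stieltjes inversion, $\nu$ vanishes on $(e^{-\epsilon},\infty)$. On $(0,1)$ it is an analytic function, so it vanishes on all of $(0,\infty)$.

Finally, let $\chi$ be smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Then
\[
|G_\eta(k)|=\big|\nu\big(z^k\chi(z/x)\big)\big|\le C_k\sum_r|\nu_r|((0,x])\longrightarrow0\qquad(x\downarrow0).
\]
Hence $G_\eta(k)=0$ for all $k\in\N$. This contradiction proves \eqref{eq:formal}.

\medskip
\noindent\textbf{Step 4: Splitting off one term.}
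Let $\iota$ run over a finite set. To each $\iota$ attach an array and formal power series $\Xi_\iota,F_{\iota0},F_{\iota1},F_{\iota2}$ in its variables, with not all $\Xi_\iota$ zero. Let $\theta$ be the smallest order of a term of any $\Xi_\iota$, and let $v$ be the largest value of $\|\alpha\|^2$ among all terms of that order. Call a term a \emph{leader} if it has order $\theta$ and $\|\alpha\|^2=v$. We claim that if
\begin{equation}\label{eq:peelhyp}
\sum_\iota\sum_{l=0}^2(k)_l\,\langle\Xi_\iota^{k-l}F_{\iota l}\rangle=0\quad\text{for all large }k,
\end{equation}
then
\begin{equation}\label{eq:peel}
\sum_\iota\ \sum_{M\text{ leader of }\Xi_\iota}\langle M^kF_{\iota0}\rangle=0\quad\text{for all }k\in\N .
\end{equation}

Fix $\eta$ and consider the coefficient of $s^{k\theta+\eta}$ in \eqref{eq:peelhyp}. Expand $\Xi_\iota^{k-l}F_{\iota l}$ into ordered products of $k-l$ terms of $\Xi_\iota$ and one term of $F_{\iota l}$. By (P1), the factors of the contributing products come from a finite set that does not depend on $k$. Moreover, at most $h_0$ of the factors from $\Xi_\iota$ have order greater than $\theta$, with $h_0$ independent of $k$.

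Suppose that the terms of $\Xi_\iota$ of order $\theta$ have exponents $\alpha_p$ and occur $n_p$ times in a product. Put $k'=\sum_pn_p$, so that $k-l-h_0\le k'\le k$. The product contributes at most $C^k\exp(\|\sum_pn_p\alpha_p\|^2/2)$ in absolute value, and
\begin{equation}\label{eq:gap}
k'^2v-\Big\|\sum_pn_p\alpha_p\Big\|^2=k'\sum_pn_p(v-\|\alpha_p\|^2)+\sum_{p<p'}n_pn_{p'}\|\alpha_p-\alpha_{p'}\|^2 .
\end{equation}
Fix $h>h_0$, and suppose that every leader occurs fewer than $k-l-h$ times. The most frequent term has $n_p\ge ck$. If it is not a leader, the first sum in \eqref{eq:gap} is at least $ck^2$. If it is a leader, the second sum is at least $ck(h-h_0)$ by (P2). There are at most $C^k$ products. For large $k$, those under consideration therefore contribute in total
\[
O\big(e^{vk^2/2}(Ce^{-ch})^k\big),
\]
where $c$ and $C$ do not depend on $h$.

For large $k$, each remaining product has a unique leader $M$ that occurs at least $k-l-h$ times. These products sum to the coefficient of $s^{k\theta+\eta}$ in
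\[
\sum_{\iota,M}\sum_{l=0}^2\sum_{r=0}^h\frac{(k)_{l+r}}{r!}\,\big\langle M^k\cdot M^{-l-r}(\Xi_\iota-M)^rF_{\iota l}\big\rangle .
\]
Only finitely many terms $V^\gamma$ of the Laurent series $M^{-l-r}(\Xi_\iota-M)^rF_{\iota l}$ enter, and they do not depend on $k$. If $M=AV^\alpha$, then
\[
A^k\E e^{(k\alpha+\gamma)^\top Y'}=e^{vk^2/2}\lambda^k\,\E e^{\gamma^\top Y'}
\]
for a non-zero real $\lambda$ that does not depend on $k$. Consequently,
\[
\sum_\lambda P_{h,\lambda}(k)\lambda^k=O\big((Ce^{-ch})^k\big)
\]
for finitely many polynomials $P_{h,\lambda}$. Given $\lambda$, choose $h$ with $Ce^{-ch}<|\lambda|$. Lemma~\ref{lem:exp}(i) gives $P_{h,\lambda}(0)=0$.

Now $(k)_{l+r}$ vanishes at $k=0$ unless $l=r=0$. Hence $P_{h,\lambda}(0)$ does not depend on $h$, and for every $k\in\N$ the coefficient of $s^{k\theta+\eta}$ in \eqref{eq:peel} equals $e^{vk^2/2}\sum_\lambda P_{h,\lambda}(0)\lambda^k=0$. This proves the claim.

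\medskip
\noindent\textbf{Step 5: Iteration and matching.}
We construct non-empty finite sets $\mathcal S_h$ of tuples $\iota=(j;M_1,\ldots,M_h)$. Here $j\in J$, the $M_i$ are distinct terms of $X_j$, and the order $\theta_i$ of $M_i$ is the same for all tuples. With $M^u=\prod_iM_i^{u_i}$, the sets will satisfy
\begin{equation}\label{eq:stage}
\sum_{\iota\in\mathcal S_h}\langle M^u\,\D_jq\rangle=0\quad\text{for all }u\in\N^h\text{ and all polynomials }q.
\end{equation}
By \eqref{eq:formal}, we may take $\mathcal S_0=J$.

Given $\mathcal S_h$, linearity extends \eqref{eq:stage} to all polynomials in $(x,M_1,\ldots,M_h)$, with $\D_j$ differentiating in $x$ only. Apply it to $(x-M_1-\cdots-M_h)^kM^uq(x)$. This gives \eqref{eq:peelhyp} with
\[
\Xi_\iota=X_j-M_1-\cdots-M_h,\qquad F_{\iota0}=M^u\D_jq.
\]
The leaders do not depend on $u$ or $q$. Let $\mathcal S_{h+1}$ consist of all extensions of a tuple $\iota$ by a leader of $\Xi_\iota$. Then \eqref{eq:peel} is \eqref{eq:stage} for $h+1$.

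At each stage, every surviving tuple acquires a remaining term of smallest order. By (P1), there is an $h$ such that every tuple in $\mathcal S_h$ contains all terms of $X_j$ of degree one or two. Fix this $h$ and one tuple $\iota=(j;M_1,\ldots,M_h)$. We show that its array $j$ has the required property.

Given $q$ and $\gamma$, put $\eta=b_j+\gamma^\top d_j$. By \eqref{eq:smom}, replacing $s^z$ by $e^{\tau^2z^2/2}$ turns $\langle V^\alpha\rangle$ into $\E V^\alpha$ in every array of $J$. Taking the coefficient of $s^{\eta+\sum_iu_i\theta_i}$ in \eqref{eq:stage} therefore gives
\[
\sum_{\iota'\in\mathcal S_h}\ \sum_{\gamma':\,b_{j'}+\gamma'^\top d_{j'}=\eta}(\D_{j'}q)_{\gamma'}\,\E_{j'}[M'^uV^{\gamma'}]=0,\qquad u\in\N^h,
\]
where $\iota'=(j';M_1',\ldots,M_h')$. The index set is finite and does not depend on $u$. If $M_i=A_iV^{\alpha_i}$, then
\begin{equation}\label{eq:char}
\E[M^uV^\gamma]=\E[V^\gamma]\,e^{u^\top\Gamma u/2}\prod_i\lambda_i^{u_i},\qquad
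\Gamma_{ii'}=\alpha_i^\top\Sigma\alpha_{i'},\quad\lambda_i=A_ie^{\alpha_i^\top(\mu+\Sigma\gamma)}.
\end{equation}
By Lemma~\ref{lem:exp}(ii), equation \eqref{eq:concl} holds with the sum taken over those $(\iota',\gamma')$ in the index set that have the same $(\Gamma,\lambda)$ as $(\iota,\gamma)$.

Consider such a pair. Both lists of exponents contain all unit vectors, and their Gram matrices agree. Hence $\alpha_i\mapsto\alpha_i'$ extends to a linear bijection that carries the inner product $\Sigma_j$ to $\Sigma_{j'}$. It maps the semigroup $\N^{N_j}$ onto $\N^{N_{j'}}$, so it is induced by a bijection $\pi$ of the coordinates. It matches the exponents of degree two, so by \eqref{eq:X} it preserves $\sim$.

Put $y=\mu_j+\Sigma_j\gamma$ and $y'=\mu_{j'}+\Sigma_{j'}\gamma'$. Equality of the entries of $\lambda$ for the linear terms and for the squares in \eqref{eq:X} says that
\[
w_ie^{y_i}=w'_{\pi(i)}e^{y'_{\pi(i)}},\qquad w_ie^{2y_i}=w'_{\pi(i)}e^{2y'_{\pi(i)}}.
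\]
Thus $y_i=y'_{\pi(i)}$ and $w_i=w'_{\pi(i)}$, and $\pi$ is the required relabelling.
\end{proof}

\subsection*{Identification}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Equivalent arrays clearly give the same law of $\xvec R$. Suppose that a combination of the laws of pairwise inequivalent arrays vanishes, with all coefficients $e_j\ne0$. Apply Proposition~\ref{prop:key} with $\D_jq=e_jq(X_j)$, and take $q=1$ and $\gamma=0$. Only pairs with $\gamma'=0$ contribute to \eqref{eq:concl}. For these, $j'$ is equivalent to $j$, so $j'=j$. A positive multiple of $e_j$ then vanishes, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Part (i) follows from linear independence after merging equivalent components. For (ii), the map from the fine-scale log-ratios to those of $\xvec R$ is a submersion, as one sees by varying one cell in each unit. The log-ratios of $\xvec R$ therefore have a density, and any finite Gaussian mixture representing them has non-singular components. Each component is the law generated by an array with one cell per unit and one part per category. Such arrays are not equivalent to any component of the given one, which contradicts Theorem~\ref{th:main}.
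\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:totals}]
Take two models with the same law of the block sums, and with log-means $\mu$ and $\mu'$. Choose block multipliers $t_u>0$ such that $t_ue^{\mu_i}\ne t_{u'}e^{\mu'_{i'}}$ for all $i,i'$ and all $u\ne u'$. Let $X$ be the corresponding linear combination of the block sums.

For polynomials $F$ in $V$, put $\langle F\rangle=\E F$. This corresponds to $d=0$, $b=0$, $g=1$ and $Y'=Y$. Properties (P1) and (P2) hold for polynomials, so Step 4 applies. Equation \eqref{eq:formal} holds directly, with $\D_1q=q(X_1)$ and $\D_2q=-q(X_2)$.

Run the iteration of Step 5 until all surviving $\Xi_\iota$ vanish. By \eqref{eq:stage} with $q=1$, \eqref{eq:char} and Lemma~\ref{lem:exp}(ii), a tuple from the first model and a tuple from the second have the same $(\Gamma,\lambda)$. This gives a bijection of coordinates that preserves $\Sigma$ and the numbers $t_ue^{\mu_i}$, where $u$ is the block of $i$. By the choice of the multipliers, it preserves the blocks and $\mu$.
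\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structural}]
Stack the log-ratios by region as $\xvec y_t=\vop(\xmat Y_t^\top)$. The reduced form is
\[
\xvec y_t=\xvec a_t+\sum_{\ell=1}^L\xmat A_\ell\xvec y_{t-\ell}+\xmat S^{-1}\vop(\xmat E_t^\top),
\]
where $\xvec a_t=\xmat S^{-1}\vop(\xmat C_t^\top)$ and $\xmat A_\ell=\xmat S^{-1}(\xmat I_n\otimes\xmat\Pi_\ell^\top)$. Given the initial values, $(\xvec y_1,\ldots,\xvec y_{2L})$ is an invertible affine function of the innovations, so Assumption~\ref{ass:gauss} holds.

Suppose that a second model, marked by primes, gives the same law of the published shares. By Theorem~\ref{th:main}, there are bijections $\pi_1,\ldots,\pi_{2L}$ between the two sets of regions that preserve districts and weights and together match the Gaussian laws.

\medskip
\noindent\textbf{Step 1: The relabelling is constant from period $L$ onwards.}
Let $L<t\le2L$. The coefficients in the regression of $\xvec y_t$ on its $L$ predecessors are unique. Hence block $(i,j)$ of $\xmat A_1^{-1}$ equals block $(\pi_{t-1}(i),\pi_t(j))$ of $\xmat A_1'^{-1}$.

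The diagonal blocks of $\xmat A_1^{-1}$ are $\xmat\Pi_1^{-\top}$, and its other blocks are $-W_{ij}\xmat\Pi_1^{-\top}\xmat\Psi^\top$. By Assumption~\ref{ass:coef}, $|\det(W_{ij}\xmat\Psi)|<1$. In either model, therefore, the diagonal blocks are exactly the blocks whose determinant is largest in absolute value. Diagonal blocks must be matched with diagonal blocks, which gives $\pi_{t-1}=\pi_t$. Thus $\pi_L=\cdots=\pi_{2L}$.

\medskip
\noindent\textbf{Step 2: Recovery of the parameters.}
After this common permutation, the two models have the same $\xmat A_\ell$, the same residual covariance $\xmat\Omega$, and the same $\xvec a_t$ and $\xvec\omega_t$ for $L<t\le2L$. The matrix $\xmat\Pi_1^{-\top}$ is the first diagonal block of $\xmat A_1^{-1}$, and
\begin{equation}\label{eq:recover}
\begin{gathered}
\xmat S=(\xmat I_n\otimes\xmat\Pi_1^\top)\xmat A_1^{-1},\qquad \xmat I_n\otimes\xmat\Pi_\ell^\top=\xmat S\xmat A_\ell,\\
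\vop(\xmat C_t^\top)=\xmat S\xvec a_t,\qquad \sigma^2\xmat I=\xmat S\xmat\Omega\xmat S^\top .
\end{gathered}
\end{equation}
The blocks in any block row of $\xmat I-\xmat S=\xmat W\otimes\xmat\Psi^\top$ sum to $\xmat\Psi^\top$. This determines $\xmat\Psi$, and then $\xmat W$ if $\xmat\Psi\ne\xmat 0$.
\end{proof}

\subsection*{Estimation}

\begin{lemma}\label{lem:local}
Let an array satisfy Assumptions~\ref{ass:design} and~\ref{ass:gauss}. Let $\mathcal G$ be the group of its relabellings onto itself that preserve $\Sigma$, and suppose that they all preserve $\mu$. If the derivative of every moment of $\xvec R$ in the direction $\Delta=(\dot\mu,\dot\Sigma,\dot\omega)$ is zero, then $\sum_{\pi\in\mathcal G}\pi\Delta=0$.
\end{lemma}

\begin{proof}
Permuting the means, covariances and weights by the same $\pi\in\mathcal G$ does not change the law of $\xvec R$. The derivatives in the direction $\pi\Delta$ therefore vanish too. Replacing $\Delta$ by $\sum_\pi\pi\Delta$, we may assume that $\Delta$ is $\mathcal G$-invariant, and must show that $\Delta=0$.

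Let $\nabla$ denote differentiation in $Y$, and let $\dot X$ be \eqref{eq:X} with $\dot w$ in place of $w$. By Gaussian integration by parts, the derivative of $\E q(X)$ is $\E\D q$, where $\D q=B_1q'(X)+B_2q''(X)$ and
\[
B_1=\dot\mu^\top\nabla X+\tfrac12\tr(\dot\Sigma\nabla^2X)+\dot X,\qquad B_2=\tfrac12\nabla X^\top\dot\Sigma\nabla X .
\]
These functions are regular and $\mathcal G$-invariant. Apply Proposition~\ref{prop:key} to this single array. Each $\gamma'$ in \eqref{eq:concl} satisfies $\pi(\mu+\Sigma\gamma)=\mu+\Sigma\gamma'$ for some $\pi\in\mathcal G$, and hence $\gamma'=\pi\gamma$. All summands in \eqref{eq:concl} are then equal, so $(\D q)_\gamma=0$ for all $\gamma$ and $q$.

Taking $q=x$ and $q=x^2$ shows that the power series of $B_1$ and $B_2$ vanish. The quadratic part of $B_2$ is $\frac12\sum_{i,i'}\dot\Sigma_{ii'}w_iw_{i'}V_iV_{i'}$, so $\dot\Sigma=0$. The coefficients of $V_i$ and $V_i^2$ in $B_1$ are then $w_i\dot\mu_i+\dot w_i$ and $-2w_i\dot\mu_i-\dot w_i$. Hence $\dot\mu=0$ and $\dot w=0$.
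\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:estimation}]
Consider the array formed by periods $1,\ldots,2L$. Its parameters $(\mu,\Sigma,\omega)$ depend smoothly on $\vartheta$. Write $Y=\mu+\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian. The derivative of $\varphi(\xvec r_1)$ in $\vartheta$ is locally bounded by $C(1+|\xi|)$, so $m$ is continuously differentiable as a map into $\ell^2$.

\medskip
\noindent\textbf{Step 1: Non-singularity.}
The stationary mean $\xmat M$ solves $\xmat M-\xmat W\xmat M\xmat\Psi-\sum_\ell\xmat M\xmat\Pi_\ell=\xvec 1_n\xvec\beta^\top$. By stability, the linear map on the left is invertible. It preserves the space of matrices with equal rows, because $\xmat W$ has unit row sums. All regions therefore have the same mean. Since all parts are published, relabellings only permute regions within periods, and so they preserve $\mu$. Thus Lemma~\ref{lem:local} applies.

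Suppose that $\dot m\dot\vartheta=0$, and let $\Delta$ be the direction induced by $\dot\vartheta$. Then $\sum_{\pi\in\mathcal G}\pi\Delta=0$. By the proof of Theorem~\ref{th:structural}, each element of $\mathcal G$ acts in periods $L,\ldots,2L$ as a single permutation of the regions, and this permutation fixes $\xmat K=\xmat W\otimes\xmat\Psi^\top$.

Regard $\zeta=(\xvec\beta,\xmat K,\xmat\Pi_1,\ldots,\xmat\Pi_L,\sigma^2)$ as a parameter in which $\xmat K$ is any matrix with zero diagonal blocks near the true one. The mean and covariance of $(\xvec y_L,\ldots,\xvec y_{2L})$ are a smooth function of $\zeta$ that commutes with permutations of the regions. By \eqref{eq:recover}, this function has a smooth left inverse, so its derivative is injective. It follows that $\sum_{\pi\in\mathcal G}\pi\dot\zeta=0$.

Permutations act only on the component $\xmat K$, so the variations of $\xvec\beta$, the $\xmat\Pi_\ell$ and $\sigma^2$ vanish. Every block row of $\dot{\xmat K}$, and of each of its permutations, sums to $\dot{\xmat\Psi}^\top$. Hence $\dot{\xmat\Psi}=\xmat 0$, which settles case (a). In case (b), the weights are distinct and $\mathcal G$ is trivial. Then $\dot{\xvec\omega}=\xvec 0$ and $\dot{\xmat W}\otimes\xmat\Psi^\top=\xmat 0$, so $\dot{\xmat W}=\xmat 0$. In both cases $\dot\vartheta=0$, and $\mathcal J$ is positive definite.

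\medskip
\noindent\textbf{Step 2: Consistency.}
A stable stationary Gaussian vector autoregression with non-singular innovations is strongly mixing at a geometric rate \citep{Mokkadem1988}. Since $0\le\xvec r_t^\gamma\le1$ and $\sum_\gamma1/\gamma!<\infty$, the covariance inequality for bounded mixing variables gives $\E\|\hat m_T-m(\vartheta_0)\|^2=O(1/T)$. By the definition of the estimator,
\begin{equation}\label{eq:dist}
\|m(\hat\vartheta_T)-m(\vartheta_0)\|\le2\|\hat m_T-m(\vartheta_0)\|=O_p(T^{-1/2}).
\end{equation}
The law of a bounded vector is determined by its moments. By Theorem~\ref{th:structural} and the ordering convention, $\vartheta_0$ is thus the only solution of $m(\vartheta)=m(\vartheta_0)$ in $\Theta$. Compactness and continuity give consistency, including the correct choice of the numbers of regions.

\medskip
\noindent\textbf{Step 3: Asymptotic normality.}
By Step 1, $\|m(\vartheta)-m(\vartheta_0)\|\ge c|\vartheta-\vartheta_0|$ near $\vartheta_0$. With \eqref{eq:dist}, this gives $\hat\vartheta_T-\vartheta_0=O_p(T^{-1/2})$. The first-order condition then yields
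\[
\sqrt T(\hat\vartheta_T-\vartheta_0)=\mathcal J^{-1}\sqrt T\,\dot m^*\{\hat m_T-m(\vartheta_0)\}+o_p(1).
\]
The vectors $\dot m^*\varphi(\xvec r_t)$ are bounded and stationary, with summable strong mixing coefficients. The central limit theorem for such sequences \citep{Ibragimov1962} completes the proof.
\end{proof}

\end{document}
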